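# The Smallest Higher-Order Correct Little Bootstrap for Smooth Functions of Means

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bag of Little Bootstraps (BLB) assesses an estimator using subsets of $b$ out of $n$ observations. Its guarantee of $O(1/n)$ error requires $b=\Omega(\sqrt n)$. We determine how far this requirement can be lowered by any procedure that examines $b$ observations at a time, in finitely many adaptive rounds, with finite memory between rounds. Our targets are studentized quantiles, other than the median, for $\beta$-smooth functions of a bounded Hilbert-valued mean, where $\beta\ge3$ and the influence function has a bounded density. Setting Monte Carlo error aside, subsets of order $n^{1/(\beta-2)}$ are necessary and sufficient for error $O(1/n)$ over this class. Thus $\sqrt n$ is optimal exactly at $\beta=4$. Above that smoothness an extrapolated BLB does better. At $\beta=3$ the bootstrap is higher-order correct, but no such procedure with $b=o(n)$ is. The necessity holds for one fixed, known estimator, even if its full-data value and standard error are supplied to finite precision.

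## 1. Introduction

One of the main reasons to use the bootstrap (Efron, 1979) is its higher-order correctness. It can estimate the quantiles of a studentized statistic with error $O(1/n)$, whereas the normal approximation has error $O(1/\sqrt n)$ (Hall, 1992). The price is that the estimator is recomputed many times on datasets nearly as large as the original.

Kleiner et al. (2012) introduced BLB to avoid this cost. They report that higher-order correctness survives when the estimator only ever sees $b=\Omega(\sqrt n)$ distinct observations. Since $b$ determines how much data a compute node must hold, it matters whether $\sqrt n$ is a limitation of the analysis, of BLB, or of every method that works on small subsets.

We answer this question for functions of a bounded Hilbert-valued mean that have smoothness $\beta\ge3$ and an influence function with bounded density. Suppose that a procedure examines $s$ subsets of size $b$ and has finite memory. Provided that $b$ and the number of memory bits are at least a constant times $\log n$, the minimax error for a studentized quantile other than the median has order

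$$
\rho(n,b,s)=\frac1{\sqrt{n\min(n,sb)}}+\frac1{\sqrt n\;b^{(\beta-2)/2}}. \tag{1}
$$

The lower bound allows overlapping and adaptively chosen subsets, unlimited computation on each subset, and any rule for combining the results. It uses a specially constructed estimator on high-dimensional data. The consequences for subset size are as follows.

| Smoothness | Smallest order of $b$ for error $O(1/n)$ | Attained by |
|---|---|---|
| $\beta=3$ | $n$ | the bootstrap |
| $3<\beta\le4$ | $n^{1/(\beta-2)}$ | BLB |
| $\beta>4$ | $n^{1/(\beta-2)}$ | extrapolated BLB |

In the last column, each method obtains the quantile through a smooth quality measure defined in Section 2.

Section 2 fixes the statistical and computational setting, and Section 3 reviews earlier work. Section 4 describes the extrapolated procedure, and Section 5 bounds its error. Section 6 contains our main result, the matching lower bound. Section 7 gives a lower bound for automatic selection of $b$. Proofs are in the appendix.

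## 2. Setting and Notation

We observe $X_1,\dots,X_n$ i.i.d. from a distribution $P$ on the ball of radius 2 in a separable, infinite-dimensional Hilbert space $\mathcal H$. Their empirical distribution is $\mathbb P_n$. Write $\mu$ and $\Sigma$ for the mean and covariance operator of $P$. The parameter is $\theta(P)=g(\mu)$, and the estimate is $\theta(\mathbb P_n)$. Put

$$a=\nabla g(\mu),\qquad A=D^2g(\mu),\qquad \sigma^2(P)=\langle a,\Sigma a\rangle .$$

Let $Q_n(P)$ be the distribution of

$$T=\sqrt n\,\frac{\theta(\mathbb P_n)-\theta(P)}{\sigma(\mathbb P_n)},$$

with $T=0$ if the denominator vanishes.

Fix $\beta\ge3$, and set $\alpha=\beta-2$ and $\ell=\lceil\beta\rceil-1$. The norm $\|g\|_\beta$ is the largest of the supremum operator norms of $g,Dg,\dots,D^\ell g$ and the $(\beta-\ell)$-Hölder constant of $D^\ell g$, all taken on the open ball of radius 3. The class $\mathcal S_\beta$ consists of pairs $(g,P)$ such that $\|g\|_\beta\le K$ and $\langle a,X\rangle$ has a density bounded by $K$. Here $K$ is fixed and sufficiently large in terms of $\beta$. The density bound implies $\sigma^2(P)\ge\sigma_0^2:=1/(12K^2)$.

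Fix $\tau\in(0,1)$ with $\tau\ne1/2$, and let $z=\Phi^{-1}(\tau)$. We consider two quality measures. The first, $\xi_\tau(Q)$, is the $\tau$-quantile of $Q$. The second is

$$
\xi_h(Q)=\int h\,dQ,\qquad h(x)=z+e^{1/2}\Big(1+\frac{z^2}3\Big)\sin x-\frac{e^2z^2}{6}\sin2x .
$$

Lemma 1 shows that they differ by $O(1/n)$ at $Q_n(P)$, uniformly on $\mathcal S_\beta$. We write $\xi_n(P)$ for either target, and every result holds for both. The measure $\xi_h$ is weakly continuous, as in the consistency theorem of Kleiner et al. (2012). It is also insensitive to the discreteness of a small subset.

**Definition.** A *$(b,s,M)$-procedure* has a random seed and an $M$-bit state, initially zero. In each of $s$ rounds it uses the seed and state to select at most $b$ indices. It then replaces the state by any measurable function of the seed, the state and the selected observations. Its output $\hat\xi$ is a function of the seed and final state. All rules may depend on $g$, $n$ and the round. The procedure is *assisted* if its rules may also use $\theta(\mathbb P_n)$ and $\sigma(\mathbb P_n)$, rounded down to multiples of $2^{-M}$.

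At finite precision, this model includes BLB, its jackknifed or robustly aggregated variants, and methods that make repeated passes over the data. Assisted procedures also include subsampling centered at the full-data estimate.

Constants $c,C>0$ depend only on $\beta,K,\tau$ and the extrapolation order $k$ below. Throughout, $n$ exceeds such a constant.

## 3. Related Work

The closest result is Theorem 3 in the arXiv version of Kleiner et al. (2014). For disjoint subsets, it bounds the error of BLB by

$$O_P\big((nbs)^{-1/2}\big)+O\big(1/(b\sqrt n)\big).$$

This is exactly (1) at $\beta=4$. That theorem assumes expansions whose coefficients are polynomials in moments, so our lower bound for $\beta<4$ does not contradict it. Our bound does show that some such additional assumption is needed.

Later work reduces the number of resamples (Sengupta et al., 2016; He et al., 2026) or tunes particular subsampling schemes (Ma et al., 2023; Musambi et al., 2026). We know of no earlier lower bound on the subset size needed for higher-order correctness by general procedures.

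Our upper bound uses an established device. Bickel & Yahav (1988) and Bickel & Sakov (2002) extrapolate the bootstrap in the resample size, and Zhang et al. (2013) debias distributed averages. Combinations of plug-in estimates at several sample sizes are analyzed by Jiao & Han (2020) and Koltchinskii (2022). We apply this device to the number of distinct points, keeping the resample size at $n$.

Our lower bound places smooth bumps on a packing, as in the theory of functional estimation (Nemirovski, 2000; Koltchinskii & Li, 2023). In that theory the whole sample is insufficient to locate the parameter. Here the whole sample suffices, and the difficulty is that it cannot be examined at once. Lower bounds for one-shot averaging (Shamir et al., 2014) do not cover adaptive rounds or general aggregation. Our model is closer to $k$-wise queries (Feldman & Ghazi, 2017) and to bounded-collusion protocols for secret sharing (Kumar et al., 2019). From the latter we borrow the idea of hiding a value from every small group of shares. The existence proof is a counting argument in the manner of Shannon (1949).

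## 4. Extrapolated Bag of Little Bootstraps (XBLB)

Averaging little bootstraps reduces their variance but leaves their common bias. XBLB cancels the first terms of this bias by using $k$ nested parts of each subset. The weights are

$$\lambda_i=\prod_{1\le j\le k,\ j\ne i}\frac{i}{i-j},\qquad i=1,\dots,k.$$

Lagrange interpolation at the points $1/i$ gives

$$
\sum_i\lambda_i=1,\qquad \sum_i\lambda_i\,i^{-j}=0\quad(1\le j<k). \tag{2}
$$

---

**Algorithm 1** XBLB

**Input:** data; subset size $b\ge k$; number of subsets $s\le n/b$; number of resamples $r$; order $k$

1. Choose $s$ disjoint ordered subsets of size $b$, independently of the data values.
2. For each subset $j$ and each $i\le k$:
   - Take the first $i\lfloor b/k\rfloor$ observations of the subset.
   - Draw $r$ resamples of size $n$ from them, stored as multinomial counts.
   - Compute $T$ on each resample, treating the empirical distribution of those observations as the population.
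   - Let $\xi^*_{ij}$ be the average of the $r$ values $h(T)$.

**Output:** $\hat\xi=s^{-1}\sum_{j=1}^s\sum_{i=1}^k\lambda_i\xi^*_{ij}$

---

With $k=1$, this is BLB for the quality measure $\xi_h$. If also $b=n$, it is the ordinary bootstrap. With $k=2$ and $b$ even, it is twice BLB at size $b$ minus BLB at size $b/2$.

Rounding each subset's contribution to a multiple of $1/n$ changes the output by at most $1/n$. Only a running sum then needs to be stored, so XBLB is a $(b,s,O(\log n))$-procedure.

## 5. Statistical Correctness

**Theorem 1.** *Let $(g,P)\in\mathcal S_\beta$, $C\log n\le b\le n$ and $1\le s\le n/b$. Then XBLB of order $k$ satisfies*

$$
\big(E|\hat\xi-\xi_n(P)|^2\big)^{1/2}\le C\left(\frac1{\sqrt{nbs}}+\frac1{\sqrt n\,b^{\min(k,\alpha/2)}}+\frac1{\sqrt{rs}}\right).
$$

The last term is Monte Carlo error. Our subject is subset size, so we henceforth take $r$ large enough to ignore this term.

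The theorem shows that the bootstrap has error $O(1/n)$ on all of $\mathcal S_3$. It also shows that XBLB has this error on $\mathcal S_\beta$ when $k\ge\alpha/2$, $b\asymp n^{1/\alpha}$ and $s=\lfloor n/b\rfloor$. If $g$ has bounded derivatives of every order, then any fixed positive power of $n$ is a sufficient subset size.

Plain BLB does not benefit from this extra smoothness.

**Proposition 1.** *Let $g_0$ be a coordinate function, so that the estimator is a sample mean. There is a $P$ with $(g_0,P)\in\mathcal S_\beta$ for which BLB satisfies*

$$|E\hat\xi-\xi_n(P)|\ge\frac{c}{b\sqrt n}-\frac Cn\qquad(C\log n\le b\le n).$$

## 6. Limits of Scalability

One might hope to improve on extrapolation by using the formula for $g$, revisiting informative observations, or passing summaries between subsets. None of these improves the worst-case rate.

**Theorem 2.** *For each $\beta\ge3$ there is a single function $g^*$, independent of $n,b,s,M$, with the following properties.*

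*(a) For every $(b,s,M)$-procedure there is a $P$ with $(g^*,P)\in\mathcal S_\beta$ such that*

$$\Pr\big(|\hat\xi-\xi_n(P)|\ge c\,\rho(n,b,s)\big)\ge c .$$

*For assisted procedures, the same holds with $\min(n,sb)$ replaced by $n$ in (1).*

*(b) Consider any sequence of $(b_n,s_n,M_n)$-procedures, assisted or not, with $\liminf_n b_n/n^{1/\alpha}=0$. There is a fixed $P$ with $(g^*,P)\in\mathcal S_\beta$ at which their error is not $O_P(1/n)$.*

The constants do not depend on $s$ or $M$, which may grow arbitrarily fast. Combining Theorems 1 and 2 gives the result announced in the introduction.

**Corollary 1.** *For $C\log n\le b\le n$, $s\ge1$ and $M\ge C\log n$, the minimax root mean squared error of $(b,s,M)$-procedures over $\mathcal S_\beta$ has order $\rho(n,b,s)$. When $s$ and $M$ may be chosen freely, error $O_P(1/n)$ throughout $\mathcal S_\beta$ is attainable if and only if $b=\Omega(n^{1/(\beta-2)})$.*

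In the hard example, an observation consists of a real number and one symbol of an unknown codeword of length $16b$. Distinct codewords give means separated by order $b^{-1/2}$. A $\beta$-smooth function can therefore have second derivatives of order $\pm b^{-\alpha/2}$ at these means, with freely chosen signs. The sign moves the studentized quantile by order $n^{-1/2}b^{-\alpha/2}$. We choose the signs so that they cannot be computed by reading $b$ symbols at a time.

The example need not have enormous dimension. If $M+\log s=O(b)$, the distribution in (a) lies in a subspace of dimension $O(b)$. If $M+\log s=O(b\log n)$, its dimension is polynomial in $n$. Some growth is unavoidable in so general a model: in fixed dimension, a procedure that knows $g$ can accumulate the first three moments one observation at a time.

## 7. Hyperparameter Selection

Theorem 2 concerns the worst case, and many estimators need much smaller subsets. Kleiner et al. (2012) leave automatic selection of $b$ open and suggest increasing it until the output stabilizes. We show that a rule of this kind cannot both guarantee higher-order correctness and always stop early on easy problems.

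A *black-box rule* sees all the data and has unlimited memory. It learns about $g$ only by submitting weighted subsets, for which it receives $g$ and its available derivatives at the weighted mean. Let $\hat b$ be the largest number of observations in any submitted subset. Here there is no assistance: a full-data evaluation counts as a subset of size $n$.

**Theorem 3.** *Fix $C_1>0$. Suppose that a black-box rule has error at most $C_1/n$ with probability at least $0.9$ at every $(g,P)\in\mathcal S_\beta$. If $n$ is sufficiently large, there is a $P$ with $(g_0,P)\in\mathcal S_\beta$ such that, when the rule is run on the sample mean $g_0$,*

$$\Pr\big(\hat b>c_1n^{1/(\beta-2)}\big)\ge0.8 .$$

*The constant $c_1>0$ depends only on $C_1,\beta,K,\tau$.*

For example, a rule that is valid on $\mathcal S_3$ must, for some distributions, use a constant fraction of the data at once even to assess a sample mean. Theorem 1 shows that subsets of size $n^{0.01}$ would have sufficed had it known the estimator.

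## 8. Conclusion

For $\beta$-smooth functions of bounded Hilbert-valued means, under our density condition, the subset size needed for higher-order correctness with finite memory is of order $n^{1/(\beta-2)}$. BLB is rate-optimal for $3\le\beta\le4$, and extrapolation restores optimality beyond that range. The threshold $\sqrt n$ belongs to four derivatives, one more than the bootstrap needs.

## Appendix: Proofs

### A. Expansions

We repeatedly use the following fact. If $W$ is $n^{-1/2}$ times a sum of $n$ i.i.d. bounded, centered Hilbert-valued variables, then $\Pr(\|W\|>t)\le Ce^{-ct^2}$. This follows from $E\|W\|^2\le C$ and the bounded differences inequality.

Let $L(x)=\langle a,x-\mu\rangle/\sigma$, and define

$$\gamma=EL^3,\qquad \eta=\frac{\operatorname{tr}(A\Sigma)}\sigma,\qquad \zeta=\frac{\langle\Sigma a,A\Sigma a\rangle}{\sigma^3},$$

$$p(P)=\frac\eta2-\frac{2z^2+1}6\gamma-\frac{z^2+1}2\zeta. \tag{3}$$

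**Lemma 1.** *(a) If $\|g\|_\beta\le K$ and $\sigma^2(P)\ge\sigma_0^2/2$, then $\xi_h(Q_n(P))=z+p(P)/\sqrt n+O(1/n)$. No density is required.*

*(b) If $(g,P)\in\mathcal S_\beta$, the same expansion holds for $\xi_\tau(Q_n(P))$.*

*Both remainders are uniform.*

For (b) we use the following special case of Bentkus et al. (1997, Theorem 1.2). Let $U$ be a symmetric statistic with Hoeffding decomposition

$$U=EU+n^{-1/2}\sum_iL(X_i)+n^{-3/2}\sum_{i<j}\psi(X_i,X_j)+\cdots,\qquad EL^2=1.$$

Let $\Delta_iU$ be $U$ minus its expectation over $X_i$. Suppose that $|L|$, $|\psi|$, the density of $L$, and $n^5E(\Delta_1\Delta_2\Delta_3U)^2$ are bounded by a constant. Then, with a remainder depending only on that constant and uniformly in $x$,

$$\Pr\left(\frac{U-EU}{\sqrt{\operatorname{Var}U}}\le x\right)=\Phi(x)-\frac{EL^3+3E[L(X_1)L(X_2)\psi(X_1,X_2)]}{6\sqrt n}(x^2-1)\Phi'(x)+O(1/n). \tag{4}$$

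The bounded density supplies the uniform Cramér condition in that theorem.

*Proof of Lemma 1.* Put

$$w(x)=\big(x-\mu,\ L(x)^2-1,\ L(x)(x-\mu)-\Sigma a/\sigma\big).$$

Let $W=n^{-1/2}\sum_iw(X_i)=(Z,Z_2,Z_3)$ and $S=\langle a,Z\rangle/\sigma$. The empirical covariance satisfies

$$\hat\Sigma a=\Sigma a+\frac{\sigma Z_3}{\sqrt n}-\frac{\sigma SZ}n,\qquad \langle a,\hat\Sigma a\rangle=\sigma^2\Big(1+\frac{Z_2}{\sqrt n}-\frac{S^2}n\Big).$$

Since $D^2g$ is Lipschitz, the gradient at the empirical mean is $a+AZ/\sqrt n+O(\|W\|^2/n)$. Hence

$$\frac{\sigma^2(\mathbb P_n)}{\sigma^2}=1+\frac{Z_2+2\langle\Sigma a,AZ\rangle/\sigma^2}{\sqrt n}+O(\|W\|^2/n). \tag{5}$$

Expanding the numerator of $T$ as well, on the event $\|W\|\le c\sqrt n$ we obtain

$$T=S+\frac{B(W,W)}{\sqrt n}+O(\|W\|^3/n), \tag{6}$$

where $B$ is the bounded symmetric bilinear form given by

$$B(W,W)=\frac{\langle Z,AZ\rangle}{2\sigma}-S\Big(\frac{Z_2}2+\frac{\langle\Sigma a,AZ\rangle}{\sigma^2}\Big).$$

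The excluded event has probability at most $Ce^{-cn}$.

Let $u=E[Lw]$, whose first two components are $\Sigma a/\sigma$ and $\gamma$. Direct substitution gives

$$\kappa_1:=EB(w,w)=\eta/2-\gamma/2-\zeta,\qquad \kappa_3:=\gamma+6B(u,u)=-2\gamma-3\zeta .$$

Thus $p(P)=\kappa_1+\kappa_3(z^2-1)/6$.

*(a)* For $t\in\{1,2\}$, equation (6) gives

$$Ee^{itT}=E\big[e^{itS}\big(1+itB(W,W)/\sqrt n\big)\big]+O(1/n).$$

Write $\varphi=Ee^{itL/\sqrt n}$ and $y=E[e^{itL/\sqrt n}w]=itu/\sqrt n+O(1/n)$. Taylor's formula gives

$$\varphi^n=e^{-t^2/2}\Big(1+\frac{(it)^3\gamma}{6\sqrt n}\Big)+O(1/n).$$

Extend $B$ complex-bilinearly and separate diagonal from off-diagonal terms:

$$
\begin{aligned}
E[e^{itS}B(W,W)]&=\varphi^{n-1}E[e^{itL/\sqrt n}B(w,w)]+(n-1)\varphi^{n-2}B(y,y)\\
&=e^{-t^2/2}\big(\kappa_1-t^2B(u,u)\big)+O(n^{-1/2}).
\end{aligned}
$$

Therefore

$$E\sin(tT)=n^{-1/2}e^{-t^2/2}\big(t\kappa_1-t^3\kappa_3/6\big)+O(1/n).$$

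Substitution into the definition of $h$ proves (a).

*(b)* We bound $T$ above and below by polynomial statistics. Append the coordinate $B(w,w)-\kappa_1$ to $w$, and enlarge $W$ accordingly. Set $\Lambda=\|W\|^4$ and

$$U_0=\frac{\kappa_1}{\sqrt n}+S+2n^{-3/2}\sum_{i<j}B(w(X_i),w(X_j)).$$

By (6), $|T-U_0|\le C(1+\Lambda)/n$ outside an event of probability $Ce^{-cn}$.

Write $W=W'+w(X_1)/\sqrt n$ and expand $\Lambda$. Since

$$E[\|W'\|^2W']=(n-1)n^{-3/2}E[\|w\|^2w],$$

we have $|E[\Lambda\mid X_1]-E\Lambda|\le C/n$. The mean and the linear Hoeffding component of $\Lambda$ are thus bounded by constants. Let $\Lambda^\circ$ be $\Lambda$ with these two components removed. For suitable constants, the statistics

$$U_\pm=U_0\pm(C'+C\Lambda^\circ)/n$$

satisfy $U_-\le T\le U_+$ outside the same event. Both have linear part exactly $S$.

Changing one observation moves $W$ by $O(n^{-1/2})$. For $j=2,3$ it follows that

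$$|\Delta_1\cdots\Delta_j\Lambda|\le Cn^{-j/2}(1+\|W_{(j)}\|)^{4-j},$$

where $W_{(j)}$ omits the first $j$ summands. Consequently the quadratic kernels of $U_\pm$ are $2B(w(X_1),w(X_2))+O(n^{-1/2})$ uniformly, and $n^5E(\Delta_1\Delta_2\Delta_3U_\pm)^2\le C$. Also $EU_\pm=\kappa_1/\sqrt n+O(1/n)$ and $\operatorname{Var}U_\pm=1+O(1/n)$. Applying (4) to both statistics gives

$$\Pr(T\le x)=\Phi(x)-n^{-1/2}\big(\kappa_1+\kappa_3(x^2-1)/6\big)\Phi'(x)+O(1/n).$$

Evaluating at $x=z+p(P)/\sqrt n\pm C''/n$, with $C''$ large, brackets the $\tau$-quantile. ∎

### B. Upper bound

**Lemma 2.** *Let $(g,P)\in\mathcal S_\beta$ and $C\log n\le m\le n$. Then*

$$\xi_h(Q_n(\mathbb P_m))=z+V_m/\sqrt n+R_m,$$

*where $V_m$ and $R_m$ are functions of the $m$ observations and*

$$\|R_m\|_{L^2}\le C\big(n^{-1}+n^{-1/2}m^{-\alpha/2}\big),\qquad \operatorname{Var}V_m\le C/m,\qquad EV_m=p(P)+\sum_{i=1}^dc_im^{-i}.$$

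*The degree $d$ and coefficients $c_i$ are bounded by $C$ in absolute value and do not depend on $m$.*

*Proof.* Call $V$ a *polynomial functional* if $V(P')$ is the integral of a bounded kernel against a fixed product power of $P'$. Such functionals are closed under sums and products. All kernel bounds and degrees below are at most $C$.

Grouping index tuples by their pattern of ties shows that $EV(\mathbb P_m)$ is a polynomial in $1/m$, with bounded coefficients and constant term $V(P)$. Bounded differences then gives $V(\mathbb P_m)-V(P)=O(m^{-1/2})$ in each fixed $L^t$.

Let $\Theta(P')$ be the vector

$$\Big(\langle a,\Sigma a\rangle,\ \int\langle a,x-\mu\rangle^3dP',\ \operatorname{tr}(A\Sigma),\ \langle\Sigma a,A\Sigma a\rangle\Big),$$

with $a,A,\mu,\Sigma$ evaluated at $P'$. By (3), there is a smooth, compactly supported $F$ such that $p(P')=F(\Theta(P'))$ whenever $\sigma^2(P')\ge\sigma_0^2/2$. By (5), $\mathbb P_m$ fails this condition with probability at most $Ce^{-cm}\le n^{-2}$. Since $h$ and $F$ are bounded, Lemma 1(a) gives

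$$\xi_h(Q_n(\mathbb P_m))=z+F(\Theta(\mathbb P_m))/\sqrt n+O_{L^2}(1/n).$$

In $\Theta(P')$, replace $a$ and $A$ by their Taylor polynomials of degree $\lceil\alpha\rceil-1$ about $\mu(P)$. The result $\tilde\Theta$ has polynomial functionals as coordinates, and

$$|\Theta(P')-\tilde\Theta(P')|\le C\|\mu(P')-\mu(P)\|^\alpha.$$

Let $V(P')$ be the Taylor polynomial of $F$ of the same degree about $\Theta(P)$, evaluated at $\tilde\Theta(P')$. Then $V$ is a polynomial functional, $V(P)=p(P)$, and

$$|F(\Theta(P'))-V(P')|\le C\big(\|\mu(P')-\mu(P)\|^\alpha+|\tilde\Theta(P')-\tilde\Theta(P)|^\alpha\big).$$

At $P'=\mathbb P_m$, the right side has $L^2$ norm $O(m^{-\alpha/2})$. Take $V_m=V(\mathbb P_m)$. ∎

*Proof of Theorem 1.* By (2) and Lemma 2, $\sum_i\lambda_iV_{i\lfloor b/k\rfloor}$ has mean $p(P)+O(b^{-k})$ and variance $O(1/b)$. Disjoint subsets are independent, so its average over $s$ subsets is within $C(b^{-k}+(bs)^{-1/2})$ of $p(P)$ in $L^2$. Add the remainders $R_m$ and apply Lemma 1, noting that $1/n\le(nbs)^{-1/2}$. Finally, $h$ is bounded, so the conditional Monte Carlo variance is at most $C/(rs)$. ∎

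For $0\le\varepsilon\le1$, define the density

$$\pi_\varepsilon(y)=\tfrac12\Big(1+\varepsilon\,\frac{5y^3-3y}2\Big),\qquad -1\le y\le1.$$

It is bounded by 1. Its first five moments are $0$, $1/3$, $2\varepsilon/35$, $1/5$ and $4\varepsilon/63$.

*Proof of Proposition 1.* Let the coordinate have density $\pi_1$, and apply Lemma 2 with smoothness 5. Here $p=-(2z^2+1)\gamma/6$. If $d_i$ is the centered empirical mean of $L^i$, the quadratic Taylor term of the sample skewness is

$$\tfrac32d_1d_2-\tfrac32d_2d_3+\gamma\big(\tfrac32d_1^2+\tfrac{15}8d_2^2\big).$$

Its expectation is $m^{-1}\big(\tfrac{21}8\gamma+\tfrac{15}8\gamma EL^4-\tfrac32EL^5\big)$. Since $EL^4=9/5$ and $EL^5=10\gamma/3$, this equals $\gamma/m\ne0$. Hence

$$E\hat\xi-\xi_n(P)=n^{-1/2}\big(p(P)/b+O(b^{-3/2})\big)+O(1/n),$$

with $p(P)\neq0$. ∎

### C. The hard estimator

Fix integers $b\ge1$ and $q\ge2^{12}$. Put $N=q^b$, $N_0=\lfloor N^{1/4}\rfloor$ and

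$$\mathcal L=\{1/N_0,2/N_0,\dots,1\}^2\times\{-1,1\}.$$

Elements $\omega=(\omega_0,\omega_1,\omega_2)$ of $\mathcal L$ are called labels. The sign $\omega_2$ will determine the curvature of the estimator. The other two components will prevent the full-data estimate and standard error from revealing that sign.

A *program* has $N$ states and $N$ rounds and takes a word in $\{1,\dots,q\}^{16b}$ as input. In each round, the state determines $b$ positions to read, and the state and symbols read determine the next state. The final state determines an output sign.

For a map $I$ from labels to states, let $d(I)$ be the total variation distance between the laws of $I(\omega)$ given $\omega_2=1$ and given $\omega_2=-1$, for uniform $\omega$.

**Lemma 3.** *There are a code $\mathcal C_{b,q}\subset\{1,\dots,q\}^{16b}$, with minimum Hamming distance at least $8b$, and labels $\omega(f)$ for its words, with the following property. For every $I$ and every program, running the program on $f$ from state $I(\omega(f))$ outputs $\omega_2(f)$ for at most a fraction $\frac12+\frac12d(I)+\frac1{16}$ of the codewords.*

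*Proof.* A Hamming ball of radius $8b$ has at most $2^{16b}q^{8b}$ words. Greedy selection therefore gives a code with at least $(\sqrt q/2)^{16b}\ge N^4$ words.

Assign independent uniform labels. For a fixed program and map $I$, the success indicators are independent across codewords, and each has mean at most $(1+d(I))/2$. By Hoeffding's inequality, the claimed bound fails with probability at most $e^{-N^4/128}$.

For each of the $N^2$ pairs of round and state, there are at most $2^{16b}\le N^2$ choices of positions and $N^N$ transition tables. There are $2^N$ output rules and at most $N^N$ maps $I$. The total number of choices is at most $e^{2N^3\log N}$. Since $N>256\log N$, a union bound completes the proof. ∎

Fix these codes and labels for all $(b,q)$, regarding different codes as disjoint. Let $\mathcal H_0$ have an orthonormal basis $e_{b,q,i,y}$ indexed by $b\ge1$, $q\ge2^{12}$, $i\le16b$ and $y\le q$. For $f\in\mathcal C_{b,q}$, put

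$$v_f=\frac1{16b}\sum_{i=1}^{16b}e_{b,q,i,f(i)},\qquad \delta_f=\delta_b=\frac1{16\sqrt b}.$$

Then $\|v_f\|=4\delta_f$. The distance bound within a code and orthogonality between codes give

$$\|v_f-v_{f'}\|\ge2(\delta_f+\delta_{f'})\qquad(f\ne f'). \tag{7}$$

Choose a smooth $\chi$ equal to 1 on $(-\infty,1/4]$ and to 0 on $[1/2,\infty)$. On $\mathbb R\oplus\mathcal H_0$, define

$$G(t,v)=\sum_f\delta_f^\beta\Big(\omega_0(f)+\omega_1(f)\frac t{\delta_f}+\omega_2(f)\frac{t^2}{\delta_f^2}\Big)\,\chi\Big(\frac{t^2+\|v-v_f\|^2}{\delta_f^2}\Big).$$

By scaling, the $i$th derivative of a summand is $O(\delta_f^{\beta-i})$, and its $\ell$th derivative has bounded $(\beta-\ell)$-Hölder constant. The supports are disjoint by (7), so any two points meet at most two supports.

The sums restricted to $b\le b_0$ are locally finite and thus have uniformly bounded $\beta$-norm on the whole space. As $b_0\to\infty$, they converge uniformly with their first $\ell$ derivatives. The same bound therefore holds for $G$. Moreover, $G$ and its first two derivatives vanish at the origin.

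Identify $\mathcal H$ with $\mathbb R\oplus\mathcal H_0\oplus\mathcal H_0\oplus\cdots$, and set

$$g^*(t,v_1,v_2,\dots)=t+\sum_{j\ge1}\nu_jG(t,2^jv_j),\qquad \nu_j=2^{-j(\beta+1)}.$$

The $j$th term has norm $O(2^{-j})$, so $\|g^*\|_\beta\le K$.

Let $\mathbf f=(f_1,f_2,\dots)$, where each entry is a codeword or a blank. To define $P_{\mathbf f,\varepsilon}$, draw independently $Y\sim\pi_\varepsilon$, a level $J$ with $\Pr(J=j)=2^{-j}$, and $U$ uniform on $(0,1]$. The first coordinate of $X$ is $Y$. If $f_J\in\mathcal C_{b,q}$, block $J$ of $X$ is $e_{b,q,i,f_J(i)}$ with $i=\lceil16bU\rceil$. All other blocks, and block $J$ if $f_J$ is blank, are zero.

The mean has first coordinate 0 and $j$th block $2^{-j}v_{f_j}$, or zero for a blank. Let $e_0$ be the first unit vector. Termwise differentiation gives $a=\Gamma_1e_0$ and $A=2\Gamma_2\,e_0\otimes e_0$, where

$$\Gamma_1=1+\sum_j\nu_j\delta_{f_j}^{\alpha+1}\omega_1(f_j)\in[1,2],\qquad \Gamma_2=\sum_j\nu_j\delta_{f_j}^{\alpha}\omega_2(f_j)\in[-1,1],$$

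and blanks are omitted from the sums. Thus $(g^*,P_{\mathbf f,\varepsilon})\in\mathcal S_\beta$. Here $\eta=\zeta=2\Gamma_2/(\sqrt3\,\Gamma_1)$, so (3) becomes

$$p(P_{\mathbf f,\varepsilon})=-\frac{\sqrt3\,(2z^2+1)}{35}\,\varepsilon-\frac{z^2}{\sqrt3}\,\frac{\Gamma_2}{\Gamma_1}. \tag{8}$$

### D. Lower bounds

**Lemma 4.** *There is a constant $C_0$ with the following property. Suppose that*

$$\nu_j\delta_b^\alpha\sqrt n\ge C_0,\qquad q\ge2^{12},\qquad q^b\ge\max(s,\,C_016^M).$$

*Fix all entries of $\mathbf f$ except $f_j$. Draw $f_j$ uniformly from $\mathcal C_{b,q}$, and then draw the data from $P_{\mathbf f,0}$. Every assisted $(b,s,M)$-procedure has error at least $c\nu_j\delta_b^\alpha/\sqrt n$ with probability at least $1/4$.*

*Proof.* Write $\delta=\delta_b$ and $\omega=\omega(f_j)$.

*Step 1: an accurate answer reveals $\omega_2$.* Let $\Gamma_1',\Gamma_2'$ be $\Gamma_1,\Gamma_2$ with level $j$ omitted. Since $\delta\le1/16$,

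$$\omega_2\Big(\frac{\Gamma_2}{\Gamma_1}-\frac{\Gamma_2'}{\Gamma_1'}\Big)=\nu_j\delta^\alpha\,\frac{\Gamma_1'-\delta\omega_1\omega_2\Gamma_2'}{\Gamma_1\Gamma_1'}\ge\frac{\nu_j\delta^\alpha}5 .$$

Set $t_0=z-z^2\Gamma_2'/(\sqrt{3n}\,\Gamma_1')$, which does not depend on $f_j$. For $C_0$ large, Lemma 1 and (8) give

$$\omega_2\big(t_0-\xi_n(P_{\mathbf f,0})\big)\ge c\nu_j\delta^\alpha/\sqrt n.$$

An error smaller than this makes $\operatorname{sign}(t_0-\hat\xi)$ equal to $\omega_2$. It suffices to show that this guess is correct with probability at most $3/4$.

*Step 2: the form of the assistance.* Condition on the seed and on $(Y_i,J_i,U_i)_{i\le n}$, all of which are independent of $f_j$. Each observation now depends on at most one symbol of $f_j$.

Let $\hat v_j$ be block $j$ of the empirical mean, and put

$$R^2=\big(\bar Y^2+\|2^j\hat v_j-v_{f_j}\|^2\big)/\delta^2.$$

This quantity depends only on the conditioned variables, and $ER^2\le2^{j+1}/(n\delta^2)\le2/C_0^2$. Thus $R\le6/C_0<1/2$ with probability at least $15/16$. Work on this event, and set $x=\bar Y/\delta$, so that $|x|\le6/C_0$.

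Near the empirical mean, the cutoff at level $j$ equals 1. Consequently $\theta(\mathbb P_n)$ and $\sigma(\mathbb P_n)$ depend on $f_j$ only through, respectively,

$$y_0=\omega_0+\omega_1x+\omega_2x^2\qquad\text{and}\qquad y_1=\omega_1+2\omega_2x.$$

The estimate is affine in $y_0$ with slope $\nu_j\delta^\beta\le1$. The standard error is the empirical standard deviation of numbers of the form $c_i+\nu_j\delta^{\beta-1}y_1Y_i$, with $c_i$ fixed. It is therefore convex and 1-Lipschitz in $y_1$. After rounding, each is a step function with $O(2^M)$ jumps on $[-3,3]$. Denote the rounded pair by $I(\omega)$.

*Step 3: the assistance says little about $\omega_2$.* Let $[\cdot]$ denote rounding to the nearest multiple of $1/N_0$. Consider the injection

$$(\omega_0,\omega_1,1)\longmapsto(\omega_0-[2x^2],\ \omega_1+[4x],\ -1).$$

It changes each of $y_0,y_1$ by at most $1/N_0$. Its image leaves $\mathcal L$ for a fraction $O(|x|+1/N_0)$ of labels. It crosses a jump of either step function for a fraction $O(2^M/N_0)$. Hence, for $C_0$ large,

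$$d(I)\le C\big(|x|+2^M/N_0\big)\le1/4.$$

*Step 4: reduction to a program.* Regard the assistance and the memory together as one state. There are at most $|\mathcal L|2^M\le N$ such states and at most $N$ rounds. Each round reads at most $b$ symbols of $f_j$. After padding, the conditioned procedure followed by the sign test is a program as in Lemma 3. Its success probability is at most $\frac12+\frac18+\frac1{16}$. Adding $\frac1{16}$ for the event excluded in Step 2 gives $3/4$. ∎

*Proof of Theorem 2(a).* Let $n'=\min(n,sb)$ for an unassisted procedure and $n'=n$ for an assisted one. The output can be simulated from $n'$ i.i.d. observations, by supplying a fresh observation whenever a new index is requested.

Take every $f_j$ blank, and compare $\varepsilon=0$ with $\varepsilon=\min(1,C_2/\sqrt{n'})$. The Kullback–Leibler divergence between the two samples is at most

$$n'\chi^2(\pi_\varepsilon\,\|\,\pi_0)=n'\varepsilon^2/7\le C_2^2/7.$$

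By Lemma 1 and (8), the targets differ by at least $c\varepsilon/\sqrt n-C/n$. For $C_2$ and $n$ large, this is at least $c'/\sqrt{nn'}$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-C_2^2/7}$. This proves the lower bound of order $1/\sqrt{nn'}$.

If $\nu_1\delta_b^\alpha\sqrt n<C_0$, the second term of (1) is $O(1/n)$ and we are done. Otherwise, apply Lemma 4 with $j=1$, all other entries blank, and the smallest admissible $q$. Some codeword then gives error at least $cn^{-1/2}b^{-\alpha/2}$ with probability at least $1/4$. Taking the larger of the two bounds proves (a). The distributions used have dimension at most $16bq+1$, which gives the dimension statements in Section 6. ∎

*Proof of Theorem 2(b).* Choose $n_1<n_2<\cdots$ such that

$$\nu_j\,\delta_{b_{n_j}}^\alpha\sqrt{n_j}\ge C_0+j.$$

Choose $q_j$ admissible in Lemma 4 for the procedure at sample size $n_j$. Draw the $f_j$ independently and uniformly from $\mathcal C_{b_{n_j},q_j}$.

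Let $F_j(\mathbf f)$ be the probability, under $P_{\mathbf f,0}$, that the error at sample size $n_j$ is at least $cj/n_j$. Lemma 4, applied conditionally on the other entries, gives $EF_j\ge1/4$. The reverse Fatou lemma gives $E\limsup_jF_j\ge1/4$. Some fixed $\mathbf f$ therefore has $\limsup_jF_j(\mathbf f)\ge1/4$. At that distribution, $n$ times the error is not bounded in probability. ∎

*Proof of Theorem 3.* Let $b=\lfloor c_1n^{1/\alpha}\rfloor$. Take $f_1\in\mathcal C_{b,2^{12}}$, all other entries blank, and $P=P_{\mathbf f,0}$. Compare $g_0=t$ with

$$g_\pm=t\pm\nu_1\delta_b^\alpha\,t^2\,\chi\Big(\frac{t^2+\|2v_1-v_{f_1}\|^2}{\delta_b^2}\Big).$$

All three functions form pairs in $\mathcal S_\beta$ with $P$. Equation (8) applies to $g_\pm$ with $\Gamma_1=1$ and $\Gamma_2=\pm\nu_1\delta_b^\alpha$. For $c_1$ small, their targets therefore differ by more than $2C_1/n$.

A weighted mean of at most $b$ observations misses at least $15b$ of the nonzero coordinates of $v_{f_1}$. Its first block thus satisfies

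$$\|2v_1-v_{f_1}\|\ge\frac{\sqrt{15b}}{16b}>\delta_b.$$

The three functions agree in a neighborhood of every such mean.

Run the rule on all three functions with the same data and seed. If $\hat b\le b$ in the run on $g_0$, all three runs give the same output, so the rule fails for at least one of $g_+$ and $g_-$. This event has probability at most $0.2$. ∎
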